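# Orlicz–Sobolev with Jensen: A Short Proof of the Norm Equivalence for Graph-based IPM

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the generalized Sobolev integral probability metric (GSI) for measures on a graph. Its efficient regularization rests on a theorem of Le, Nguyen, Hino and Fukumizu: the Orlicz-Sobolev norm of a critic function is equivalent to a Musielak norm of its derivative. The existing proof goes through five auxiliary results, built around a weighted Hardy-type inequality. In this work, we prove the theorem in a few lines, with the same constants and for every $N$-function. We bound the critic by the integral of its absolute derivative over the *whole* graph, and apply Jensen's inequality once. The argument covers every weight with values in $[1,2]$ and every finite nonzero reference measure. We also show that neither constant can be improved in general, and we derive the univariate formula for the regularized GSI without Orlicz duality theory.

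## 1 Introduction

An integral probability metric (IPM) compares two probability measures through the largest gap between their expectations over a class of critic functions [11]. On a graph, Sobolev classes of critics lead to distances that are cheap to evaluate. Examples are Sobolev transport [6], generalized Sobolev transport (GST) [7], and the regularized Sobolev IPM [8].

Recently, Le et al. [9] introduced the GSI, whose critics range over the unit ball of an Orlicz-Sobolev norm. Their main theorem [9, Theorem 3.2] concerns the length measure $\lambda$ on a graph $\mathbb G$ and an explicit weight $\hat w$. It states that every critic $f$ vanishing at the root satisfies

$$
\tfrac12\,\|f'\|_{L_\Phi^{\hat w}}\;\le\;\|f\|_{W\!L^1_\Phi}\;\le\;\big(1+\lambda(\mathbb G)\big)\,\|f'\|_{L_\Phi^{\hat w}}. \tag{1}
$$

The GSI can therefore be replaced by an equivalent distance, which is computed by minimizing over one scalar.

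The proof of (1) in [9], the only one we know of, keeps track of how many root paths pass through each point. We observe that (1) does not need this information. The classical argument for the Poincaré inequality on an interval already gives the stated upper constant, and the weight matters only through the bounds $1\le\hat w\le2$.

**Contribution.**

- We give a short proof of (1) that uses no auxiliary lemma and allows more general weights and measures.
- We give direct proofs of the results that put (1) to use: the univariate formula, its discrete case, and the equivalence of the distances.
- We show that the constants in (1) are optimal among those depending only on $\lambda(\mathbb G)$.

**Organization.** Notations are fixed in §2. The equivalence theorem and the computational formulas are stated in §3, together with a comparison to earlier work. Further properties are in §4, and §5 concludes. Appendix A discusses the graph setting, and Appendix B contains the proofs. The entire proof of (1) is §B.1.

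## 2 Backgrounds and Notations

This section collects the definitions we need from [6, 7, 9].

**Graph.** Let $\mathbb G$ be a finite connected graph with nodes $V$, edges $E$ and edge lengths $w_e>0$. We view it as a metric space that contains all points of its edges. Fix a root $z_0\in V$, and write $[z_0,x]$ for the shortest path from $z_0$ to $x$. If there are ties, we choose the paths so that initial pieces of chosen paths are also chosen. Put

$$
\Lambda(x):=\{y\in\mathbb G: x\in[z_0,y]\},\qquad \gamma_e:=\{y\in\mathbb G: e\subset[z_0,y]\}.
$$

Throughout, $\lambda$ is a nonnegative Borel measure on $\mathbb G$ with total mass $L:=\lambda(\mathbb G)\in(0,\infty)$, for instance the length measure. The weight in (1) is

$$
\hat w(x):=1+\frac{\lambda(\Lambda(x))}{L}\in[1,2].
$$

**$N$-functions.** An $N$-function is a convex, strictly increasing $\Phi:[0,\infty)\to[0,\infty)$ such that $\Phi(t)/t$ tends to $0$ as $t\to0$ and to $\infty$ as $t\to\infty$. In particular, $\Phi$ is continuous and $\Phi(0)=0$. Its complementary $N$-function is $\Psi(b):=\sup_{a\ge0}\{ab-\Phi(a)\}$.

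**Luxemburg and Musielak norms.** For a positive Borel weight $\omega$ and a Borel function $g$, the *modular* and the *Musielak norm* are

$$
\rho_\Phi^\omega(g):=\int_{\mathbb G}\omega\,\Phi(|g|)\,\mathrm d\lambda,\qquad 
\|g\|_{L_\Phi^\omega}:=\inf\{t>0:\rho_\Phi^\omega(g/t)\le1\}.
$$

When $\omega\equiv1$ we omit it, which gives the *Luxemburg norm* $\|g\|_{L_\Phi}$. The space $L_\Phi$ consists of the functions with finite Luxemburg norm. These are integrable, since $L<\infty$ and $\Phi(t)\ge t$ for large $t$.

**Orlicz-Sobolev space.** The space $W\!L^1_{\Phi,0}$ consists of the continuous $f:\mathbb G\to\mathbb R$ with $f(z_0)=0$ for which some $f'\in L_\Phi$ satisfies

$$
f(x)=\int_{[z_0,x]}f'\,\mathrm d\lambda\qquad\text{for all }x\in\mathbb G. \tag{2}
$$

Its norm is $\|f\|_{W\!L^1_\Phi}:=\|f\|_{L_\Phi}+\|f'\|_{L_\Phi}$.

**Distances.** For probability measures $\mu,\nu$ on $\mathbb G$, each distance below is the supremum of $\left|\int f\,\mathrm d\mu-\int f\,\mathrm d\nu\right|$ over $f\in W\!L^1_{\Psi,0}$ under the stated constraint.

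| Distance | Notation | Constraint |
|---|---|---|
| GSI [9] | $\mathcal{GS}_\Phi$ | $\lVert f\rVert_{W\!L^1_\Psi}\le1$ |
| GSI with Musielak regularization (GSI-M) [9] | $\widehat{\mathcal{GS}}_\Phi$ | $\lVert f'\rVert_{L_\Psi^{\hat w}}\le1$ |
| GST [7] | $\mathcal{GST}_\Phi$ | $\lVert f'\rVert_{L_\Psi}\le1$ |

## 3 Norm Equivalence and the Regularization Approach

We state the main theorem in a slightly stronger form. The choice $\omega=\hat w$, with $\lambda$ the length measure, gives (1).

**Theorem 3.1 (Equivalence).** *Let $\Phi$ be an $N$-function and $\omega:\mathbb G\to[1,2]$ a Borel weight. Every $f\in W\!L^1_{\Phi,0}$ satisfies*

$$
\tfrac12\|f'\|_{L_\Phi^\omega}\le\|f'\|_{L_\Phi}\le\|f\|_{W\!L^1_\Phi}\le(1+L)\|f'\|_{L_\Phi}\le(1+L)\|f'\|_{L_\Phi^\omega}. \tag{3}
$$

**Discussions.** The proof of the upper bound in [9] passes through the Hardy-type inequality $\|f\|_{L_\Phi}\le L\|f'\|_{L_\Phi^{\hat w-1}}$, which takes three steps.

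1. Jensen's inequality with path indicators, followed by Fubini's theorem, gives a modular inequality weighted by $\lambda(\Lambda(\cdot))$ [9, Lemma A.1].
2. An argument by contradiction turns this into a bound on $\|f\|_{L_\Phi}$. It uses the strict monotonicity of $\Phi$ and the identity $\rho_\Phi(f/\|f\|_{L_\Phi})=1$ [9, Lemma A.2].
3. Attainment of the infimum in the Musielak norm gives the Hardy-type inequality [9, Theorem A.3].

The weight $\hat w-1$ is then enlarged to $\hat w$. Since $\hat w-1\le1\le\hat w$, this discards all that was gained over the unweighted inequality.

Our proof replaces the three steps by the single pointwise bound (6). It needs no interchange of integrals, no attainment property of the norms, and no information about the sets $\Lambda(x)$. It does not recover the Hardy-type inequality, which (1) does not require.

The other two auxiliary results [9, Lemmas A.4 and A.5] amount here to $\Phi(s)\le\omega\Phi(s)\le\Phi(2s)$. We keep this comparison, which also underlies [9, Proposition 4.5].

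**Computation.** The formula for GSI-M requires that derivatives of critics can be prescribed freely:

> **(P)** Every $g\in L_\Psi$ with $g(z_0)=0$ is the derivative of some $f\in W\!L^1_{\Psi,0}$.

The proof of [9, Theorem 3.5] uses the same property. It holds when $\lambda$ has no atoms and all root paths are unique. It also holds for every graph and every $\lambda$ if continuity is not demanded of the functions (2). Without (P) the formula can fail; see Appendix A. Only the next two theorems use (P).

**Theorem 3.2 (Univariate formula; [9, Theorem 3.5]).** *Assume (P), and let $h(x):=\mu(\Lambda(x))-\nu(\Lambda(x))$. Then*

$$
\widehat{\mathcal{GS}}_\Phi(\mu,\nu)=\inf_{k>0}\frac1k\left\{1+\int_{\mathbb G}\hat w\,\Phi\!\left(\frac{k|h|}{\hat w}\right)\mathrm d\lambda\right\}. \tag{4}
$$

**Theorem 3.3 (Discrete case; [9, Theorem 3.6]).** *Assume in addition that $\lambda$ is the length measure and that $\mu,\nu$ are supported on $V$. Put $\bar h(e):=\mu(\gamma_e)-\nu(\gamma_e)$ and $\bar w_t(e):=1+(\lambda(\gamma_e)+tw_e)/L$. Then*

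$$
\widehat{\mathcal{GS}}_\Phi(\mu,\nu)=\inf_{k>0}\frac1k\left\{1+\sum_{e\in E}w_e\int_0^1\bar w_t(e)\,\Phi\!\left(\frac{k|\bar h(e)|}{\bar w_t(e)}\right)\mathrm dt\right\}. \tag{5}
$$

Theorems 3.1–3.3 are proved in §B.1–§B.3.

**Related work.** The tools we use are classical. Our contribution is to show that they suffice for the theorems of [9], with no loss in the constants.

- **Relation with Poincaré inequalities.** A modular Poincaré inequality in Orlicz-Sobolev spaces appears in Gossez [2, Lemma 5.7]. On an interval, Jensen's inequality is the standard route to such estimates; see Chmara and Maksymiuk [1, §4] and Mazzone and Acinas [10, Lemma 2.4]. On compact metric graphs, Haeseler [3, Corollary 2.2] obtains $L^p$ Poincaré inequalities by integrating a pointwise bound. Our inequality (6) follows this pattern.

- **Relation with Amemiya's formula.** Identity (4) is an instance of the equality between the Orlicz and Amemiya norms [4, 5], which [7, 9] invoke as a known theorem. We keep their initial reduction by Fubini's theorem. We then prove the equality directly, by the usual construction of a Lagrange multiplier from a supporting line of the value function [12, §§28–29].

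## 4 Further Theoretical Properties

The middle terms of (3) compare GSI directly with GST. Combining this with the outer terms recovers [9, Theorem 4.3 and Proposition 4.5].

**Theorem 4.1 (Connections between GSI, GST and GSI-M).** *For every pair of probability measures on $\mathbb G$,*

$$
\mathcal{GS}_\Phi\le\mathcal{GST}_\Phi\le(1+L)\,\mathcal{GS}_\Phi,\qquad 
\tfrac12\,\mathcal{GST}_\Phi\le\widehat{\mathcal{GS}}_\Phi\le\mathcal{GST}_\Phi.
$$

*In particular, $\frac12\,\mathcal{GS}_\Phi\le\widehat{\mathcal{GS}}_\Phi\le(1+L)\,\mathcal{GS}_\Phi$.*

Enlarging a root path to the whole graph may look wasteful. However, better constants in (1) would require more information about $\mathbb G$ or $\Phi$.

**Proposition 4.2 (Optimal constants).** *Let $\mathbb G$ be a single edge of any length $L>0$, with the length measure. Neither constant in (1) can be improved for all $N$-functions simultaneously.*

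These two results are proved in §B.4 and §B.5.

## 5 Conclusion

The equivalence between the Orlicz-Sobolev and Musielak norms on a graph follows from one application of Jensen's inequality and the bounds $1\le\hat w\le2$. Every weight in this range, including the constant weight of GST, gives a regularization of GSI with the same guarantee. It would be interesting to determine which weight gives the smallest distortion for a fixed graph and $N$-function.

---

# Appendix

## A Further Discussions

This section concerns only property (P), and is not needed for Theorem 3.1.

**When (P) holds.** Given $g\in L_\Psi$ with $g(z_0)=0$, the function $f(x):=\int_{[z_0,x]}g\,\mathrm d\lambda$ vanishes at $z_0$ and satisfies (2). Only its continuity is in question.

Suppose that every point has a unique shortest path to $z_0$, as in [6, Assumption 2.1]. Then $\mathbb G$ is a tree, because a point of a cycle farthest from $z_0$ would have two such paths. Hence $|f(x)-f(y)|\le\int_{[x,y]}|g|\,\mathrm d\lambda$, where $[x,y]$ is the path joining $x$ and $y$. If $\lambda$ has no atoms, this tends to $0$ as $y\to x$.

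**Why (P) cannot be omitted.** Take $\Phi(t)=t^2/4$, so that $\Psi(t)=t^2$. Let $\mu=\delta_a$ and $\nu=\delta_{z_0}$ for a node $a\ne z_0$. The right side of (4) is then $\sqrt\beta$, where $\beta:=\int_{(z_0,a]}\hat w^{-1}\,\mathrm d\lambda$.

- *Atoms.* Let $\mathbb G$ be the single edge $[z_0,a]$, with $\lambda=\delta_a$. The only continuous critic is $0$, whereas $\beta=1/2$.
- *Cycles.* Let $\mathbb G$ be a triangle with unit edges and the length measure. For a continuous critic, $|f(a)|$ is at most the integral of $|f'|$ along either arc from $z_0$ to $a$. The Cauchy–Schwarz inequality on each arc gives $\int\hat w|f'|^2\,\mathrm d\lambda\ge f(a)^2(\beta^{-1}+\frac12)$. Thus $\widehat{\mathcal{GS}}_\Phi(\mu,\nu)\le(\beta^{-1}+\frac12)^{-1/2}<\sqrt\beta$.

On a graph with cycles, (4) and (5) should therefore be read with critics that may jump where two shortest paths meet. Theorems 3.1 and 4.1 hold under either reading.

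## B Proofs

### B.1 Proof for Theorem 3.1

*Proof.* By (2), $|f(x)|\le\int_{\mathbb G}|f'|\,\mathrm d\lambda$ for every $x\in\mathbb G$. Monotonicity of $\Phi$ and Jensen's inequality for the probability measure $\lambda/L$ give

$$
\Phi\!\left(\frac{|f(x)|}{L}\right)\le\Phi\!\left(\frac1L\int_{\mathbb G}|f'|\,\mathrm d\lambda\right)\le\frac1L\,\rho_\Phi(f'). \tag{6}
$$

Since $1\le\omega\le2$ and $\Phi$ is convex with $\Phi(0)=0$, we also have

$$
\Phi(|f'|)\le\omega\,\Phi(|f'|)\le2\,\Phi(|f'|)\le\Phi(2|f'|). \tag{7}
$$

Integrating (6) and (7) over $\mathbb G$ yields, in $[0,\infty]$,

$$
\rho_\Phi(f/L)\le\rho_\Phi(f')\le\rho_\Phi^\omega(f')\le\rho_\Phi(2f').
$$

This chain holds with $f/t$ in place of $f$ for every $t>0$. By the definition of the norms,

$$
\tfrac1L\|f\|_{L_\Phi}\le\|f'\|_{L_\Phi}\le\|f'\|_{L_\Phi^\omega}\le2\|f'\|_{L_\Phi}.
$$

As $\|f\|_{W\!L^1_\Phi}=\|f\|_{L_\Phi}+\|f'\|_{L_\Phi}$, this gives (3). ∎

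### B.2 Proof for Theorem 3.2

*Proof.* Note that $|h|\le1$ and $h(z_0)=0$. For $k>0$ and $r\ge0$, write

$$
\ell(g):=\int_{\mathbb G}gh\,\mathrm d\lambda,\qquad 
\rho:=\rho_\Psi^{\hat w},\qquad 
I(k):=\rho_\Phi^{\hat w}(kh/\hat w)<\infty,\qquad 
M(r):=\sup_{\rho(g)\le r}\ell(g).
$$

By (2) and Fubini's theorem, $\int f\,\mathrm d\mu-\int f\,\mathrm d\nu=\ell(f')$ for every critic $f$. By monotone convergence, $\|g\|_{L_\Psi^{\hat w}}\le1$ if and only if $\rho(g)\le1$. Moreover, $\rho$ is even, and resetting $g(z_0)$ to $0$ preserves $\ell(g)$ without increasing $\rho(g)$. Hence (P) gives $\widehat{\mathcal{GS}}_\Phi(\mu,\nu)=M(1)$.

The definition of $\Psi$ gives $ab\le\Phi(a)+\Psi(b)$ for $a,b\ge0$, with equality when $b$ is the right derivative $\Phi'_+(a)$. Take $a=k|h|/\hat w$ and $b=|g|$, multiply by $\hat w$, and integrate. We obtain

$$
k\,\ell(g)\le I(k)+\rho(g), \tag{8}
$$

with equality for the bounded function $g_k:=\operatorname{sgn}(h)\,\Phi'_+(k|h|/\hat w)$. Thus $M$ is finite, and $M(1)\le(1+I(k))/k$ for every $k>0$.

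It remains to prove the reverse inequality. If $h=0$ $\lambda$-almost everywhere, both sides of (4) vanish. Otherwise $M$ is unbounded above, as the functions $g=nh$ with $n\to\infty$ show. Also, $M$ is concave because $\rho$ is convex and $\ell$ is linear. It therefore has a supporting line at $r=1$, whose slope must be positive. Calling this slope $1/k$, we have

$$
kM(r)\le kM(1)+r-1\qquad\text{for all }r\ge0.
$$

For $r:=\rho(g_k)<\infty$, the equality case of (8) gives

$$
I(k)+r=k\,\ell(g_k)\le kM(r)\le kM(1)+r-1.
$$

Hence $(1+I(k))/k\le M(1)$, which proves (4). ∎

### B.3 Proof for Theorem 3.3

*Proof.* Split the integral in (4) over the interiors of the edges. A path from the root to a node meets the interior of $e$ exactly when it contains $e$. So $h=\bar h(e)$ on that interior, and edges with $\bar h(e)=0$ contribute nothing to either (4) or (5).

Any other edge $e$ lies on a root path. Let $v$ be its endpoint farther from the root, and let $x_t\in e$ lie at distance $tw_e$ from $v$, for $0<t<1$. Then $\Lambda(x_t)$ is the union of $\gamma_e$ and the segment from $x_t$ to $v$, which meet only at $v$. Thus $\hat w(x_t)=\bar w_t(e)$, and the substitution $\mathrm d\lambda=w_e\,\mathrm dt$ gives (5). ∎

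### B.4 Proof for Theorem 4.1

*Proof.* Suppose that two norms on $W\!L^1_{\Psi,0}$ satisfy $N_1\le cN_2$, and let $D_1,D_2$ be the IPMs defined by their unit balls. If $N_2(f)\le1$, then $N_1(f/c)\le1$. Hence $D_2\le cD_1$. Applying this to each of the four inequalities in (3), with $\Psi$ in place of $\Phi$ and $\omega=\hat w$, gives the claim. ∎

### B.5 Proof for Proposition 4.2

*Proof.* Identify $\mathbb G$ with $[0,L]$ and $z_0$ with $0$, so that $\hat w(x)=2-x/L$. Let $\Phi(t)=t^p$ with $1<p<\infty$, and put $R(f):=\|f\|_{W\!L^1_\Phi}/\|f'\|_{L_\Phi^{\hat w}}$.

For $f(x)=x$, direct integration gives

$$
R(f)=(2/3)^{1/p}\left(1+L(p+1)^{-1/p}\right),
$$

which tends to $1+L$ as $p\to\infty$.

For $0<\varepsilon<L/2$, let $f(x)=\max\{0,\varepsilon-|x-\varepsilon|\}$. Then $|f'|=\mathbf 1_{[0,2\varepsilon]}$ and $|f|\le\varepsilon|f'|$ almost everywhere, so

$$
R(f)\le(1+\varepsilon)(2-\varepsilon/L)^{-1/p}.
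$$

The right side tends to $1/2$ as $\varepsilon\to0$ and $p\to1$. ∎
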